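# Inference with Minimal Communication: a Telescoping Proof of Offline Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a directed network in which every node makes a noisy observation, decides one bit and passes that bit to its children. Kreidl and Willsky's main result is that the local rules can be improved offline by a descent iteration that, on a tree, reduces to message passing. We derive this result from one telescoping sum, which covers both the general and the Markov form of the algorithm and requires no probabilistic interpretation of the backward messages. We also show that (i) the message equations hold whenever directed paths are unique, (ii) the published two-pass schedule can oscillate if a node has two parents, so that one clause of the original statement needs correction, and (iii) a depth-first schedule restores the guarantee on every tree with the same number of messages per iteration.

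## 1 Introduction

A sensor limited to a one-bit message must choose that bit with regard to how its recipients will use it. The rules of a network of such sensors are therefore coupled, and the usual approach in decentralized detection [4] is to optimize them one at a time. Kreidl and Willsky [1] develop this approach in four propositions: each optimal rule is a finitely parameterized test; updating the tests in turn makes the penalty converge; on a tree with additive costs the updates can be computed by message passing; and in a Markov model the work per iteration is linear in the number of nodes. Proofs are omitted from [1], and longer treatments appear in [2], [3].

The substance lies in the last two propositions, and there are two other routes to results of this kind. Nilsson and Lauritzen [5] compute single-rule updates in finite influence diagrams by building a junction tree and propagating probability-utility pairs, with correctness resting on the Shafer-Shenoy axioms. Tarighati and Jaldén [6] multiply transition matrices along the path from a node to a fusion center. Their argument is elementary, but it allows only one child per node and a cost only at the center.

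Our route is to change one rule and sum the resulting changes in the local costs. The definition of the backward messages makes this sum telescope to a single term. We need no junction tree, no expansion along paths, no induction showing that a backward message is a conditional expected cost, and no separate independence argument for the Markov case. The only probabilistic fact used is that variables with disjoint ancestries are independent.

The cancellation is the familiar adjoint calculation behind backpropagation [7] and the performance-difference lemma [8], and an optimal-control view of detection trees goes back to [9]. Reading coefficients off a multilinear function is the viewpoint of [10]. The forward recursion is Pearl's [11], the refreshing of messages along a path comes from [5], and Section 3.1 is the classical argument [4]. What we contribute is the short derivation, its extension beyond trees and the correction of the schedule.

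Section 2 fixes the model. Section 3 proves Propositions 1-4, numbered as in [1], without assuming any result from the references. Section 4 discusses their scope.

## 2 Variational Formulation

### 2.1 Penalty Function

The hidden vector $X\in\{0,1\}^N$ has distribution $p(x)$, and the observation $Y\in\mathbb R^N$ has conditional density $p(y|x)$. Given a real-valued cost $c(u,x)$, a measurable strategy $\gamma:\mathbb R^N\to\{0,1\}^N$ incurs the penalty
$$J(\gamma)=E[c(U,X)],\qquad U=\gamma(Y).$$
The cost $\mathbf 1\{u\ne x\}$ corresponds to maximum a-posteriori assignment, and the number of bit errors to maximum posterior-marginal (MPM) assignment.

### 2.2 Network Constraints

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,N\}$ with edge set $\mathcal E$, parent sets $\pi(n)$ and child sets $\chi(n)$. The labelling is *admissible*, meaning that parents have smaller labels than their children. The feasible set $\Gamma^{\mathcal G}$ consists of the strategies given by local rules,
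$$U_n=\gamma_n(Y_n,U_{\pi(n)}),\qquad n=1,\dots,N.$$

We call $\mathcal G$ a *tree* if its underlying undirected graph is one. As in [1], a node of a tree may have several parents. A tree in which no node does is an *out-tree*. We call $\mathcal G$ a *multitree* if there is at most one directed path between any two nodes. Every tree is a multitree.

## 3 Main Results

A *best response* at node $n$ is a rule that minimizes $J$ when all other rules are fixed. We begin with an example showing that the timing of best responses matters. The proofs do not depend on it.

*Example 1:* Consider MPM assignment on the tree $1\to3\leftarrow2$. Let $X_1,X_2$ be independent fair bits and $X_3=X_1\vee X_2$. The observations are independent given $X$, and $Y_3$ is pure noise. For $n=1,2$, the density of $Y_n$ is constant on each of three disjoint unit intervals $I_0,I_1,I_2$, with values
$$(0.5,\ 0.5,\ 0)\ \text{ if }X_n=0,\qquad (0,\ 0.4,\ 0.6)\ \text{ if }X_n=1.$$
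Let rule $A$ decide 1 exactly on $I_2$, and rule $B$ exactly on $I_1\cup I_2$.

| Rule | $e_n=\Pr[U_n\ne X_n]$ | $\alpha_n=\Pr[U_n=0]$ | $\beta_n=\Pr[U_n=X_n=0]$ |
|---|---|---|---|
| $A$ | 0.2 | 0.7 | 0.5 |
| $B$ | 0.25 | 0.25 | 0.25 |

Under either rule, $\Pr[X_n=0|U_n=0]\ge5/7$ and $\Pr[X_n=0|U_n=1]\le1/3$. Since $(5/7)^2>1/2$, the best response at node 3 is always $U_3=U_1\vee U_2$. The penalty is then $e_1+e_2+\alpha_1\alpha_2+\frac14-2\beta_1\beta_2$, which gives
$$J_{AA}=0.64,\qquad J_{AB}=J_{BA}=0.625,\qquad J_{BB}=0.6875.$$
On $I_0\cup I_2$ a parent knows its own bit. Misreporting it costs at least 1, whereas reporting it leaves node 3 an error probability of at most $1/4$. A parent's best response is thus $A$ or $B$, up to null sets: it is $B$ if the other parent uses $A$, and $A$ if the other uses $B$.

Start from the rules each node would choose in isolation, namely $A$, $A$ and $U_3\equiv1$, with penalty $0.65$. Updating nodes $3,2,1$ in turn reaches $0.625$ and stays there. If each parent instead responds to the other's *previous* rule, the penalties are
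$$0.65,\quad 0.6875,\quad 0.64,\quad 0.6875,\quad 0.64,\ \dots$$

### 3.1 Optimality Conditions and Descent

**Assumption 1** *The observations are conditionally independent: $p(y|x)=\prod_n p(y_n|x)$.*

Associate with each rule the table
$$q_n(u_n|x,u_{\pi(n)})=\int \mathbf 1\{\gamma_n(y_n,u_{\pi(n)})=u_n\}\,p(y_n|x)\,dy_n. \tag{1}$$
The event $U=u$ is the intersection of the events $\gamma_n(Y_n,u_{\pi(n)})=u_n$, which are independent given $X$. Hence, for any node $n$,
$$J=\sum_{x,u}p(x)c(u,x)\prod_m q_m(u_m|x,u_{\pi(m)})=\sum_{x,u_n,v}b_n(u_n,x;v)\,q_n(u_n|x,v), \tag{2}$$
where $v$ ranges over the values of $u_{\pi(n)}$ and
$$b_n(a,x;v)=p(x)\sum_{u:\ u_n=a,\ u_{\pi(n)}=v}c(u,x)\prod_{m\ne n}q_m(u_m|x,u_{\pi(m)}). \tag{3}$$
These coefficients do not involve $\gamma_n$. Write $\Delta b_n(x;v)=b_n(1,x;v)-b_n(0,x;v)$, and use $\Delta$ likewise for other coefficients.

**Proposition 1** *Under Assumption 1, the test*
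$$\gamma_n(y_n,v)=\mathbf 1\Big\{\sum_x\Delta b_n(x;v)\,p(y_n|x)<0\Big\} \tag{4}$$
*is a best response. Every best response, and so every component of an optimal strategy in $\Gamma^{\mathcal G}$, satisfies almost surely*
$$\gamma_n(Y_n,U_{\pi(n)})\in\arg\min_{a\in\{0,1\}}\sum_x b_n(a,x;U_{\pi(n)})\,p(Y_n|x).$$

*Proof.* Substituting (1) into (2) gives
$$J=\sum_v\int\sum_x b_n(\gamma_n(y_n,v),x;v)\,p(y_n|x)\,dy_n.$$
The test (4) minimizes each integrand pointwise. Any other minimizer must do so for every $v$ and almost every $y_n$, and $Y_n$ has a density. ∎

Test (4) resolves ties in favor of 0, but any fixed convention will do. A *sweep* replaces $\gamma_n$ by (4) for $n=N,\dots,1$, always using the latest rules at the other nodes. This is iteration (9) of [1].

**Proposition 2** *Under Assumption 1, let $\gamma^k$ result from $k$ sweeps starting at any $\gamma^0\in\Gamma^{\mathcal G}$. Then $J(\gamma^k)$ is non-increasing, and it converges to a limit $J^*\ge\inf_{\gamma\in\Gamma^{\mathcal G}}J(\gamma)\ge\inf_\gamma J(\gamma)$.*

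*Proof.* A best response keeps the strategy in $\Gamma^{\mathcal G}$ and cannot increase $J$, which is bounded below by $\min c$. ∎

### 3.2 Offline Message Passing

Consider any finite-valued variables $Z_1,\dots,Z_N$ with joint law $\prod_mK_m(z_m|z_{\pi(m)})$, where the $K_m$ are stochastic kernels. Given real functions $g_m$, let $F(K)=E\sum_m g_m(Z_m)$. Define forward messages $P_m$, sent from $m$ to its children, and backward messages $C_{m\to i}$, sent to each parent $i$, by
$$P_m(z_m)=\sum_{z_{\pi(m)}}K_m(z_m|z_{\pi(m)})\prod_{i\in\pi(m)}P_i(z_i), \tag{5}$$
$$V_m(z_m)=g_m(z_m)+\sum_{j\in\chi(m)}C_{j\to m}(z_m), \tag{6}$$
$$C_{m\to i}(z_i)=\sum_{z_m,\ z_{\pi(m)\setminus i}}V_m(z_m)\,K_m(z_m|z_{\pi(m)})\prod_{\ell\in\pi(m)\setminus i}P_\ell(z_\ell). \tag{7}$$
Equation (5) is evaluated in increasing order of $m$, and (6)-(7) in decreasing order.

**Lemma 1** *Let $\mathcal G$ be a multitree and let $K'$ differ from $K$ only at node $n$. With the messages computed from $K$,*
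$$F(K')-F(K)=\sum_{z_n,\,z_{\pi(n)}}(K_n'-K_n)(z_n|z_{\pi(n)})\;V_n(z_n)\prod_{i\in\pi(n)}P_i(z_i). \tag{8}$$

*Proof.* Count each node among its own ancestors. Two parents of a node share no ancestor, since a shared one would have two directed paths to that node. Generate each $Z_m$ from $Z_{\pi(m)}$ and an independent random seed. The parents of any node are then functions of disjoint sets of seeds, so they are independent and (5) computes the law of $Z_m$. The same holds for $K'$.

Put $\delta_m=P'_m-P_m$, which vanishes unless $n$ is an ancestor of $m$. Thus $\delta_i\neq0$ for at most one parent $i$ of any node, and for no parent of $n$. For $m\ne n$, at most one factor in (5) changes, so comparison with (7) gives
$$\langle\delta_m,V_m\rangle=\sum_{i\in\pi(m)}\langle\delta_i,C_{m\to i}\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the dot product. Now substitute for $g_m$ from (6), grouping the term of each edge with the child on that edge:
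$$F(K')-F(K)=\sum_m\langle\delta_m,g_m\rangle=\sum_m\Big(\langle\delta_m,V_m\rangle-\sum_{i\in\pi(m)}\langle\delta_i,C_{m\to i}\rangle\Big)=\langle\delta_n,V_n\rangle.$$
By (5) at node $n$, this is (8). ∎

Lemma 1 says what a node needs to know. We next arrange for it to be known at the right time, as the kernels are replaced in the order $N,\dots,1$.

- *Two-pass schedule* [1]. Send all forward messages. Then, for $n=N,\dots,1$, update node $n$ and send its backward messages.
- *Token schedule* (cf. [5]), for trees. Place a token at any node and, once only, send messages inward to it from the leaves. In each sweep the token walks along edges, in either direction, stopping at $N,\dots,1$ to update them. Whenever it crosses an edge, the message in the direction of travel is recomputed.

Call a stored message *current* if it equals the value that (5)-(7) give for the kernels now in force.

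**Lemma 2** *All messages into a node are current when it is updated, under the token schedule on any tree and under the two-pass schedule on any out-tree. Every tree has an admissible labelling for which the token schedule needs only $2|\mathcal E|$ messages per sweep.*

*Proof.* A message is computed from its sender's data and the messages arriving on the sender's other edges. On a tree it therefore depends only on the kernels on the sender's side of its edge. It follows that all messages pointing toward the token stay current: an update at the token affects none of them, and a move adds to them only the message just recomputed.

On an out-tree, (7) contains no forward message. The messages from the children of $n$ are thus computed from the kernels of its proper descendants, all already updated. The message from its parent depends on those of its proper ancestors, none yet updated.

For the count, use a depth-first tour. On first entering a node, tour the branches behind its unvisited children, update the node, tour the branches behind its unvisited parents, and return. Each edge is crossed twice. Whichever end it is first crossed from, its child is updated before its parent. Labelling the nodes $N,\dots,1$ in order of update is therefore admissible. ∎

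The remaining two propositions correspond to two choices of $Z$.

**Assumption 2** *The cost is additive, $c(u,x)=\sum_n c_n(u_n,x)$, and $\mathcal G$ is a multitree.*

This is weaker than the assumption in [1], which requires a tree. For each fixed $x$, take
$$Z_m=U_m,\qquad K_m=q_m(\cdot|x,\cdot),\qquad g_m=c_m(\cdot,x).$$
Then (5) and (7) are the message equations (10) and (12) of [1], for $P_m(u_m|x)$ and $C_{m\to i}(u_i,x)$. The coefficients in equation (11) of [1] are
$$\hat b_n(u_n,x;u_{\pi(n)})=p(x)\,V_n(u_n,x)\prod_{i\in\pi(n)}P_i(u_i|x). \tag{9}$$

**Proposition 3** *Under Assumptions 1 and 2, $\Delta\hat b_n=\Delta b_n$, so (9) and (3) define the same test. Message passing therefore generates exactly the strategies $\gamma^k$ of Proposition 2, under the token schedule on any tree and under the two-pass schedule on any out-tree.*

*Proof.* Formula (2) makes sense for arbitrary stochastic tables, whether or not they come from rules. It equals $\sum_xp(x)F_x$, where $F_x$ is $F$ for the choice above. Fix $(x,v)$, and modify the row $q_n(\cdot|x,v)$ in two ways: put all its mass on 1, or all its mass on 0. The first value of $J$ minus the second is $\Delta b_n(x;v)$ by (2). Applying (8) to each modification and subtracting shows that it is also $\Delta\hat b_n(x;v)$. Lemma 2 gives the claim about schedules. ∎

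The restriction on the two-pass schedule cannot be dropped, although Proposition 3 of [1] is stated without it. In Example 1, that schedule forms $C_{3\to1}$ from the new rule at node 3 and the old rule at node 2, and $C_{3\to2}$ symmetrically. By the identity just proved, each parent responds to the other's previous rule. The penalty is then neither monotone nor convergent. The example also satisfies the next assumption.

**Assumption 3** *The model is local: $p(x)=\prod_np(x_n|x_{\pi(n)})$, $p(y_n|x)=p(y_n|x_n)$ and $c_n(u_n,x)=c_n(u_n,x_n)$.*

By (1), the table $q_m$ now depends on $x$ only through $x_m$. Take
$$Z_m=(U_m,X_m),\qquad K_m=p(x_m|x_{\pi(m)})\,q_m(u_m|x_m,u_{\pi(m)}),\qquad g_m=c_m.$$
Then (5)-(7) define four-entry messages $P_m(u_m,x_m)$ and $C_{m\to i}(u_i,x_i)$. Set
$$\tilde b_n(u_n,x_n;u_{\pi(n)})=V_n(u_n,x_n)\sum_{x_{\pi(n)}}p(x_n|x_{\pi(n)})\prod_{i\in\pi(n)}P_i(u_i,x_i). \tag{10}$$

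**Proposition 4** *Under Assumptions 1-3, the statistic in (4) equals $\sum_{x_n}\Delta\tilde b_n(x_n;v)\,p(y_n|x_n)$. The four-entry messages therefore generate the strategies $\gamma^k$ under the schedules of Proposition 3, and the only model data needed at node $n$ are $p(x_{\pi(n)},x_n,y_n)$ and $c_n$. For bounded in-degree, a sweep takes $O(N)$ arithmetic operations and one-dimensional integrals, using the depth-first labelling on any tree or the two-pass schedule on an out-tree.*

*Proof.* Here $\prod_mK_m=p(x)\prod_mq_m$, so $F=J$. Make the same two modifications as before, now to the row $q_n(\cdot|x_n,v)$. Evaluating the difference in $J$ by (2) and by (8) gives
$$\sum_{x':\ x'_n=x_n}\Delta b_n(x';v)=\Delta\tilde b_n(x_n;v).$$
Multiplying by $p(y_n|x_n)$ and summing over $x_n$ proves the first claim, and Lemma 2 again handles the schedules.

Apart from messages, node $n$ uses only $c_n$, $p(x_n|x_{\pi(n)})$ and $p(y_n|x_n)$. The last two are conditionals of $p(x_{\pi(n)},x_n,y_n)$, and any version serves on conditioning events of probability zero. With in-degree at most $d$, each of the $2|\mathcal E|=2(N-1)$ messages and each table (10) costs $O((d+1)4^d)$ operations. Each sum (6) is formed once per sweep, for a total of $O(N)$, and each table (1) needs at most $2^{d+1}$ integrals. ∎

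The forward message is written in [1] as $P_n(u_n|x_n)$. The two forms are interchangeable, because $P_n(u_n,x_n)=p(x_n)P_n(u_n|x_n)$ and both sender and recipient can compute $p(x_n)$ from their stored data.

## 4 Discussion

Propositions 1-4 recover the optimality condition, the convergence guarantee, the message equations and the linear complexity of [1], with no added hypothesis on the model. Agreement between algorithms means agreement of their rules, since $b_n$ and $\hat b_n$ can differ by a term independent of $u_n$. The one claim not recovered, exactness of the two-pass schedule when nodes have several parents, is false by Example 1. Its replacement is exact for every admissible labelling of every tree, and has the original message count for the depth-first labelling. This correction concerns the statement in [1]. We have not checked the texts of [2], [3], and make no claim about the schedules used there.

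The proof also separates two roles played by the tree. The message equations need only unique directed paths. They hold, for example, for any pattern of links from a layer of sensors to a layer of fusion nodes, where junction-tree cliques can be arbitrarily large even at in-degree two. The absence of undirected cycles serves only to keep the messages current cheaply. On a general multitree, an exact sweep is obtained by recomputing (5)-(7) before each update, at a cost of $2N|\mathcal E|$ messages.

### References

[1] O. P. Kreidl and A. S. Willsky. Inference with minimal communication: a decision-theoretic variational approach. *Advances in NIPS 18*, pp. 675-682, 2005.

[2] O. P. Kreidl and A. S. Willsky. An efficient message-passing algorithm for optimizing decentralized detection networks. *IEEE Trans. Automatic Control*, 55(3):563-578, 2010.

[3] O. P. Kreidl. *Graphical Models and Message-Passing Algorithms for Network-Constrained Decision Problems*. PhD thesis, MIT, 2008.

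[4] J. N. Tsitsiklis. Decentralized detection. *Advances in Statistical Signal Processing*, pp. 297-344, JAI Press, 1993.

[5] D. Nilsson and S. L. Lauritzen. Evaluating influence diagrams using LIMIDs. *UAI*, 2000. arXiv:1301.3881.

[6] A. Tarighati and J. Jaldén. A general method for the design of tree networks under communication constraints. arXiv:1501.00805, 2015.

[7] D. E. Rumelhart, G. E. Hinton and R. J. Williams. Learning representations by back-propagating errors. *Nature*, 323:533-536, 1986.

[8] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[9] Z.-B. Tang, K. R. Pattipati and D. L. Kleinman. Optimization of detection networks. II. Tree structures. *IEEE Trans. Systems, Man, and Cybernetics*, 23(1):211-221, 1993.

[10] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3):280-305, 2003.

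[11] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
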